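\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\DS}{\mathscr{DS}}
\newcommand{\pos}[1]{\langle #1\rangle}

\title{Inadmissibility of Kolmogorov--Smirnov type Goodness-of-fit Tests
for Pareto and Normal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests with estimated parameters are usually compared on a list
of selected alternatives. This article asks whether such a test can be
outperformed on all alternatives at once. We prove that tests of
Kolmogorov--Smirnov type can. For every sufficiently large sample size, another
test of the same size has at least the same power against every distribution,
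and strictly larger power against every smooth positive density outside the
model. The result covers the supremum Stein--Laplace test for the Pareto
distribution, computed from standardized data, and the Lilliefors tests for
exponentiality and normality. In contrast, the Anderson--Darling test and two
quadratic Stein--Laplace tests for the Pareto distribution, and the
Epps--Pulley test for normality, are admissible for every sample size $n\ge3$.
\end{abstract}

\section{Introduction}
The Pareto distribution is the basic model for heavy-tailed data, and many
goodness-of-fit (gof) tests are available for it. Some use the empirical
distribution function (\citet{L69}, \citet{St74}) and others an integral
transform (\citet{Me09}). Recently, \citet{BK26} applied the Laplace transform
to the Stein-type characterization of \citet{BE21}. From the resulting process
they formed an integral, a supremum and a quadratic statistic, and compared
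them with fifteen competitors by simulation. A second quadratic Stein--Laplace
test was given by \citet{BEK26}.

Behind such comparisons lies the question of whether a test can be beaten
everywhere. Simulations (\citet{St74}) and Bahadur efficiencies
(\citet{MNO21}) tend to favour quadratic statistics over suprema, but they
concern particular alternatives. Local asymptotic theory shows that every test
has a limited set of preferred directions (\citet{Ja00}). This might suggest
that the choice between the two types is a matter of taste.

For a simple null hypothesis, neither type can be uniformly improved. The
acceptance regions are convex sets of empirical measures, and the argument of
\citet{Bi55} and \citet{St56} shows that the tests are admissible. With
nuisance parameters, \citet{MT67} proved for exponential families that it is
enough to consider tests whose acceptance regions are convex \emph{given the
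null sufficient statistic}. Every test studied below has this conditional
convexity, so that criterion does not separate them. We are not aware of an
earlier result that decides the admissibility of any of them against general
alternatives.

We show that estimation of the parameters does separate the two types. Our main
result, Theorem~\ref{main}, states that supremum tests are inadmissible for
every large sample size. It also applies to the widely used normality test of
\citet{L67}. Theorem~\ref{adm} states that several standard quadratic tests are
admissible for every $n\ge3$. Both results concern exact power functions.

Let $P(\alpha)$ be the Pareto distribution with distribution function
$1-x^{-\alpha}$, $x\ge1$, where $\alpha>0$ is unknown. If
$X_i\sim P(\alpha)$, then $Y_i=\log X_i$ is exponential. Given independent and
identically distributed (iid) $Y_1,\ldots,Y_n$ with law $P$ on a set
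$\mathcal Y$, we treat the two hypotheses
\[
\begin{array}{llll}
\text{(P)}&\mathscr H_0:\ P\text{ is exponential},&\mathcal Y=(0,\infty),
   &f_0(y)=e^{-y},\\[2pt]
\text{(N)}&\mathscr H_0:\ P\text{ is normal},&\mathcal Y=\mathbb R,
   &f_0(y)=e^{-y^2/2}/\sqrt{2\pi},
\end{array}
\]
where $f_0$ is the standard member of the model. A test is a Borel function
from $\mathcal Y^n$ to $[0,1]$. A test $\psi$ \emph{dominates} $\varphi$ if
\begin{equation}\label{dom}
\E_P\psi\le\E_P\varphi\ \text{ under }\mathscr H_0,\qquad
\E_P\psi\ge\E_P\varphi\ \text{ for every other }P\text{ with a density},
\end{equation}
and at least one inequality is strict. A test is \emph{admissible} if no test
dominates it.

The article is organized as follows. Section~\ref{crit} gives a criterion for
admissibility, and Section~\ref{stats} defines the test statistics.
Section~\ref{theory} contains the two theorems on these statistics, and
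Section~\ref{concl} concludes with open problems.

Throughout, $\I(A)$ is the indicator of $A$, and $F_0$, $\Pp_0$ and $\E_0$ are
the distribution function, probability and expectation under $f_0$. The
complete sufficient statistic under $\mathscr H_0$ is $S=\sum Y_i$ in (P) and
$S=(\sum Y_i,\sum Y_i^2)$ in (N). The maximum likelihood estimators (MLEs) are
$\hat\alpha=n/S$ in (P) and $(\bar Y,\hat\sigma)$ in (N). The standardized
observations are $U_i=\hat\alpha Y_i$ and $U_i=(Y_i-\bar Y)/\hat\sigma$,
respectively.

\section{Laplace Transform and the Comparison of Power Functions}\label{crit}
The criterion below applies when the quadratic part of a statistic, multiplied
by a positive function of $S$, is a Laplace transform in $S$ of nonnegative
quadratic forms. Its proof compares curvatures of power functions, as in
\citet{Is51}, and mixes over the nuisance parameter, as in \citet{KS65}. By a
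\emph{positive kernel} we mean a function
$K(y,y')=\langle\Phi(y),\Phi(y')\rangle$, where $\Phi$ is a bounded measurable
map into a separable Hilbert space. Every bounded continuous nonnegative
definite function has this form.

\begin{thm}\label{criterion}
Let $T=Q+\sum_i\ell(Y_i,S)$, where $\E_0[\,|\ell(Y_1,S)|\mid S]<\infty$ almost
surely. Suppose that, for some positive function $\rho$, we have
$\E_0[\rho(S)Q]<\infty$ and
\begin{equation}\label{rep}
\rho(S)\,Q=\int \mathcal L_\omega\sum_{i,j=1}^nK_\omega(Y_i,Y_j)\,\pi(d\omega).
\end{equation}
Here $\pi$ is a $\sigma$-finite measure, each $K_\omega$ is a positive kernel,
and each $\mathcal L_\omega$ is the sample likelihood ratio of a null
distribution with respect to $f_0$. Then $\varphi=\I(T>c(S))$ is admissible for
every measurable real function $c$.
\end{thm}

\begin{proof}
Let $\psi$ satisfy \eqref{dom}. Averaging over permutations, we may assume that
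$\psi$ is symmetric. Put $h=\psi-\varphi$. Non-null densities are dense in
total variation, so $\E_Ph\ge0$ for every density, with equality under
$\mathscr H_0$.

Fix a null law $P$ and a bounded function $g$. The function
$\varepsilon\mapsto\E_P[h\exp(\varepsilon\sum g(Y_i))]$ is nonnegative and
vanishes at $0$. Hence
\begin{equation}\label{two}
\E_P\Big[h\sum g(Y_i)\Big]=0,\qquad
\E_P\Big[h\Big(\sum g(Y_i)\Big)^2\Big]\ge0 .
\end{equation}
By symmetry and completeness, the first relation gives $\E_0[hg(Y_1)\mid S]=0$
for every bounded $g$. Thus $\E_0[h\mid Y_1,S]=0$, and
\begin{equation}\label{cond}
\E_0[h\,(T-c(S))\mid S]=\E_0[hQ\mid S].
\end{equation}
Applying the second relation in \eqref{two} to the coordinates of $\Phi$ in an
orthonormal basis gives $\E_0[h\mathcal L_\omega\sum K_\omega(Y_i,Y_j)]\ge0$.
By Fubini's theorem, $\E_0[h\rho(S)Q]\ge0$.

On the other hand, $h\,(T-c(S))\le0$ everywhere. In view of \eqref{cond}, this
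product vanishes almost surely. So $h=0$ almost surely on $\{T>c(S)\}$. Since
$h\ge0$ elsewhere and $\E_0h=0$, we get $h=0$ almost everywhere. No inequality
in \eqref{dom} is therefore strict.
\end{proof}

\section{Test statistics}\label{stats}
The Stein--Laplace characterization of \citet{BK26} rests on the function
\[
\phi_\alpha(x,t)=\frac{\alpha+1}{x}\int_1^xe^{-tz}\,dz-e^{-tx},
\qquad x\ge1,\ t\ge0,
\]
which has mean zero under $P(\alpha)$.

\medskip\noindent\textbf{Supremum statistics.} For functions $g_t$ on
$\mathcal Y$, indexed by an interval $\mathcal T$, put
\begin{equation}\label{sup}
T_n=\sup_{t\in\mathcal T}\Big|\sum_{i=1}^ng_t(U_i)\Big|.
\end{equation}
The choice $g_t(y)=\I(y\le t)-F_0(t)$, $\mathcal T=\mathcal Y$, gives $n$ times
the Kolmogorov--Smirnov statistic $KS_n$ with estimated parameters
(\citet{L67,L69}). The choice $g_t(y)=\phi_1(e^y,t)$, $\mathcal T=[0,\infty)$,
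gives $n$ times the statistic $\DS_2$ of \citet{BK26}, computed from the
transformed data $X_i^{\hat\alpha}$ as in their data analysis. We denote this
version by $\DS_2^*$.

\medskip\noindent\textbf{Quadratic statistics.} Let $F_n$ be the empirical
distribution function of the $Y_i$, let $\hat F(y)=1-e^{-\hat\alpha y}$, and
let $a>0$. In (P) we consider
\begin{align*}
AD_n&=n\int_0^\infty\frac{(F_n-\hat F)^2}{\hat F(1-\hat F)}\,d\hat F,\\
G_{n,a}&=n\int_0^\infty\Big(\frac{\hat\alpha+t}{n}\sum_iX_i^{-t}
   -\hat\alpha\Big)^2e^{-at}\,dt,\\
SL_n&=\int_0^\infty\Big(\frac1n\sum_i\Big(t+\frac{\hat\alpha+1}{X_i}\Big)
   e^{-tX_i}-\hat\alpha e^{-t}\Big)^2dt,\\
\DS_3^+&=\int_0^\infty\Big(\frac1n\sum_i\phi_{\hat\alpha}(X_i,t)\Big)^2dt
   +\frac1n\Big(\frac1n\sum_i\frac1{X_i}
   -\frac{\hat\alpha}{1+\hat\alpha}\Big)^2 .
\end{align*}
The first three are the Anderson--Darling statistic, the Mellin transform
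statistic of \citet{Me09}, and the Stein--Laplace statistic of \citet{BEK26}.
The first term of $\DS_3^+$ is the statistic $\DS_3$ of \citet{BK26}. Under
$\mathscr H_0$ it has order $n^{-1}$, while the added term has order $n^{-2}$.
In (N) we consider the statistic of \citet{EP83},
\[
EP_{n,a}=n\int_{\mathbb R}\Big|\frac1n\sum_je^{itU_j}-e^{-t^2/2}\Big|^2
e^{-at^2}\,dt .
\]

\section{Finite-Sample Theory}\label{theory}
\subsection{Admissibility of the quadratic test statistics}
\begin{thm}\label{adm}
Let $n\ge3$. Let $T$ be one of $AD_n$, $G_{n,a}$, $SL_n$, $\DS_3^+$ in (P), or
$EP_{n,a}$ in (N). Then $\I(T>c(S))$ is admissible for every measurable real
function $c$. This includes constant critical values and exact parametric
bootstrap quantiles.
\end{thm}

\begin{proof}
Up to a constant factor, each statistic has the form
$\|\sum_i\Phi(Y_i,S)-M(S)\|^2$ in a Hilbert space. We apply
Theorem~\ref{criterion} with $Q=\|\sum_i\Phi(Y_i,S)\|^2$. The remainder has the
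required form whenever $\E_0[\|\Phi(Y_1,S)\|\mid S]<\infty$. Except for $AD_n$,
this holds because $\Phi(\cdot,S)$ is bounded. Note that in (P) each
$e^{-\theta S}$, $\theta\ge0$, is a multiple of a null likelihood ratio. Each
$S^{-k}$, $k\ge0$, is a nonnegative mixture of these functions.

\medskip\noindent\emph{The statistics $G_{n,a}$ and $SL_n$.} Here $Q$ equals,
respectively,
\[
\int_0^\infty(\hat\alpha+t)^2\Big(\sum_iX_i^{-t}\Big)^2e^{-at}dt
\quad\text{and}\quad
\sum_{i,j}\Big(\frac{2}{(X_i+X_j)^3}
+\frac{(\hat\alpha+1)(\hat\alpha+2)}{X_iX_j(X_i+X_j)}\Big).
\]
Both are polynomials in $1/S$ whose coefficients are given by positive kernels.
Since $\E_0S^{-2}<\infty$, we can take $\rho=1$.

\medskip\noindent\emph{The statistic $AD_n$.} Let $u_\tau(y)=\I(y\le\tau)$ for
$\tau\le1$ and $u_\tau(y)=\I(y>\tau)$ for $\tau>1$. Then
\[
Q=\int_0^\infty\Big(\sum_iu_\tau(Y_i)\Big)^2
\frac{\hat\alpha}{1-e^{-\hat\alpha\tau}}\,d\tau .
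\]
The weight is at most $\hat\alpha+1/\tau$, so
$\|\Phi(y,S)\|^2\le\hat\alpha|y-1|+|\log y|$. For $n\ge3$ this gives both
integrability conditions with $\rho=1/S$. The expansion
$(1-e^{-z})^{-1}=z^{-1}+\frac12+\sum_{k\ge1}2z/(z^2+4\pi^2k^2)$ yields, with
$x=n\tau$,
\[
\frac{S^{-2}}{1-e^{-x/S}}=\int_0^\infty e^{-\theta S}
\Big(\frac1x+\frac\theta2+\frac2x\sum_{k\ge1}
\Big(1-\cos\frac{x\theta}{2\pi k}\Big)\Big)d\theta .
\]
(A related inversion occurs in \citet{ABK05}.) The integrand is nonnegative,
which proves \eqref{rep}.

\medskip\noindent\emph{The statistic $\DS_3^+$.} Norms are now taken in
$L^2(0,\infty)$. Write
\[
A(t)=\sum_i\frac{e^{-t}-e^{-tX_i}}{tX_i},\qquad
C(t)=A(t)-\sum_ie^{-tX_i},\qquad R=\sum_i\frac1{X_i}.
\]
Then $Q=\|\hat\alpha A+C\|^2+R^2/n$, which is bounded because $\|A\|\le S$. Put
$k=n/2$ and $\rho=S^{-k}$, so that $\E_0\rho<\infty$. Expanding $Q$ in powers
of $1/S$ gives
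\[
S^{-k}Q=\int_0^\infty\frac{e^{-\theta S}\theta^{k-1}}{\Gamma(k)}
\Big\{\|2\theta A+C\|^2+\frac{R^2}{n}-\frac{4\theta^2}{k+1}\|A\|^2\Big\}d\theta .
\]
We have $C+Re^{-t}=-tA'$, and integration by parts gives
$\langle-tA',A\rangle=\frac12\|A\|^2$. By the Cauchy--Schwarz inequality,
\[
\big(2\theta+\tfrac12\big)\|A\|\le\|2\theta A+C\|+\frac{|R|}{\sqrt2}
\le(k+1)^{1/2}\Big(\|2\theta A+C\|^2+\frac{R^2}n\Big)^{1/2}.
\]
So the expression in braces is nonnegative. The same computation holds if the
sums defining $A$, $C$ and $R$ run over any finite set of points with arbitrary
real coefficients. The braces therefore come from a bounded continuous
nonnegative definite kernel, and \eqref{rep} holds.

\medskip\noindent\emph{The statistic $EP_{n,a}$.} Here
$Q=\hat\sigma\int|\sum_je^{i\tau Y_j}|^2e^{-a\tau^2\hat\sigma^2}d\tau$ is
bounded, and $\rho=1/\hat\sigma$ is integrable for $n\ge3$. Finally,
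\[
e^{-\lambda\hat\sigma^2}=\int_{\mathbb R}
\exp\Big(-\frac\lambda n\sum Y_j^2+\sqrt{2\lambda}\,z\bar Y\Big)f_0(z)\,dz
\]
is a nonnegative mixture of null likelihood ratios for every $\lambda\ge0$.
\end{proof}

\subsection{Inadmissibility of the supremum test statistics}
Put $d=1$ in (P) and $d=2$ in (N). We assume that $g_t(y)$ is jointly
measurable and satisfies the following conditions.
\begin{itemize}
\item[(A1)] The $g_t$ are uniformly bounded and have uniformly bounded total
variation, and $\int g_tf_0=0$.
\item[(A2)] For integrable $f$, the function $Lf(t)=\int g_tf$ belongs to
$C_0(\mathcal T)$, the space of continuous functions on $\mathcal T$ that
vanish at infinity.
\item[(A3)] If $\mu$ is a finite signed measure on $\mathcal T$ and
$\int g_t(y)\,\mu(dt)=0$ for almost all $y$, then $\mu=0$.
\item[(A4)] The function $\kappa(t)=\frac{\partial^2}{\partial\lambda^2}
\int g_t(\lambda^{1/d}y)f_0(y)\,dy\,\big|_{\lambda=1}$ is not identically zero.
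\end{itemize}

\begin{thm}\label{main}
Assume (A1)--(A4) in (P) or (N). Let $c_n\to\infty$ with $c_n/n\to0$, and let
$\varphi_n=\I(T_n>c_n)$. For every sufficiently large $n$ there is a test
$\psi_n$ such that
\begin{itemize}
\item[(i)] $\E_P\psi_n=\E_P\varphi_n$ for every $P$ in $\mathscr H_0$;
\item[(ii)] $\E_P\psi_n\ge\E_P\varphi_n$ for every distribution $P$ on
$\mathcal Y$;
\item[(iii)] $\E_P\psi_n>\E_P\varphi_n$ for every $P$ outside $\mathscr H_0$
with a positive, continuously differentiable density on $\mathcal Y$.
\end{itemize}
The test $\psi_n$ is scale invariant in (P) and location-scale invariant in
(N). In (N), the variance estimator used in $T_n$ may have divisor $n$ or
$n-1$.
\end{thm}

The idea is as follows. Pooling two half-samples of slightly different scales
shifts the process in \eqref{sup} by a multiple of $\kappa$. A supremum can be
attained at many places, so we can design half-samples for which the rejected
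pooled pairs form a prescribed graph. We choose a Paley graph, and move
rejection probability from its edges to its non-edges. Under any distribution,
the change in power is small because the graph has small nontrivial
eigenvalues. It can then be compensated by squares that vanish under
$\mathscr H_0$.

\begin{proof}
It suffices to construct a bounded invariant function $h$ such that
\begin{equation}\label{sign}
h\ge0\ \text{ on }\{T_n\le c_n\},\qquad h\le0\ \text{ on }\{T_n>c_n\},
\end{equation}
and $\E_Ph$ is zero, nonnegative and positive in cases (i), (ii) and (iii),
respectively. Then $\psi_n=\varphi_n+h/\sup|h|$ is the required test.

We choose, in this order, a small $\eta>0$, a large $b$, and a large prime
$q\equiv1\pmod 4$. Then $n$ is taken large. Constants in $O(\cdot)$ depend only
on the model and on $(g_t)$. Terms $o(1)$ tend to zero as $n\to\infty$ for
fixed $\eta,b,q$, uniformly in all other variables.

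\medskip\noindent\textbf{Step 1. Coordinates.}
By (A2), $\kappa\in C_0(\mathcal T)$. Replacing every $g_t$ by $-g_t$ if
necessary, we have $\kappa_0=\max\kappa>0$. Write
\[
n=4m+5r,\quad r\in\{0,1,2,3\},\qquad
\delta=\Big(\frac{2b}{\kappa_0m}\Big)^{1/2},\qquad I_k=\mathcal Y\cap(-k,k).
\]
The $5r$ \emph{extra points} below serve only to cover sample sizes that are
not divisible by four.

Let $\Gamma$ be the group of maps $y\mapsto\sigma y$ in (P) and
$y\mapsto\mu+\sigma y$ in (N), with $\sigma>0$. Put $s(y)=y-1$ in (P) and
$s(y)=(y^2-1,y)$ in (N). A vector $z$ is \emph{standardized} if
$\sum s(z_i)=0$. We regard the MLE of a vector $y$ as the element
$\hat\gamma\in\Gamma$ for which $\hat\gamma^{-1}y$ is standardized. For small
$x\in\mathbb R^d$ define $[x]\in\Gamma$ by
\[
[x]y=(1+x)y\ \text{ in (P)},\qquad
[x]y=x_2+(1+x_1-x_2^2)^{1/2}y\ \text{ in (N)},
\]
and put $\pos{x}=[\delta x]$. On $\mathbb R^d$ we use the maximum norm, and
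$\ee$ is the first unit vector.

A set of observations has \emph{position} $x$ relative to $\gamma$ if its MLE
is $\gamma\pos{x}$. Equivalently, the average of $s(\gamma^{-1}y_i)$ over the
set is $\delta x$. We use two rules for bounded positions. First, replacing
$\gamma$ by $\gamma\pos{x'}$ changes $x$ to $x-x'+o(1)$. Second, the position
of a union of sets of size $m$ is the average of their positions, and adding
$O(1)$ points of $\gamma I_6$ changes it by $O(1/(m\delta))=o(1)$.

\medskip\noindent\textbf{Step 2. A profile with many equal peaks.}
Let $\mathcal D$ be the space of smooth, compactly supported functions $f$ on
$\mathcal Y$ with $\int f=0$ and $\int sf=0$. Then $L\mathcal D$ is dense in
$C_0(\mathcal T)$. Indeed, if a finite signed measure $\mu$ annihilates
$L\mathcal D$, then $\int g_t\,\mu(dt)$ is almost everywhere an affine function
of $s$. It is bounded and has $f_0$-mean zero, so it vanishes, and $\mu=0$ by
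(A3).

Let $\chi$ be the quadratic character of $\mathbb Z_q$, with $\chi(0)=0$. Call
$\{v,v'\}$ an \emph{edge} if $\chi(v-v')=1$. The matrix $(\chi(v-v'))_{v,v'}$
is symmetric and has zero row sums, and its square is $q$ times the identity
minus the all-ones matrix (\citet{Pa33}). Consequently, for real vectors
$(u_v)$ and $(u'_v)$,
\begin{equation}\label{mix}
\Big|\frac1{q^2}\sum_{v,v'}\chi(v-v')u_vu'_{v'}\Big|
\le\frac{\operatorname{var}(u)+\operatorname{var}(u')}{2\sqrt q},
\end{equation}
where $\operatorname{var}(u)=q^{-1}\sum u_v^2-(q^{-1}\sum u_v)^2$. This is a
form of the expander mixing lemma (\citet{AC88}).

Let $\ell=(a',\epsilon)$ run over all pairs of a \emph{colour}
$a'\in\mathbb Z_3$ and an edge $\epsilon$. Choose disjoint nondegenerate
compact intervals $J_\ell\subset\mathcal T$ on which
$\kappa\ge(1-\eta)\kappa_0$. We claim that there is $\xi\in\mathcal D$ with
\begin{equation}\label{peaks}
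\max_{J_\ell}L\xi=1\ \text{ for all }\ell,\qquad
L\xi\le\tfrac12\ \text{ off }\bigcup_\ell J_\ell,\qquad
L\xi\ge-\tfrac12\ \text{ on }\mathcal T.
\end{equation}
Take continuous $\tau_\ell\ge0$ supported in $J_\ell$ with maximum $1$, and
$\xi_\ell\in\mathcal D$ with $\sum_\ell\|L\xi_\ell-\tau_\ell\|_\infty\le1/3$.
For coefficients $\lambda_\ell\in[\frac12,\frac32]$ put
$\xi^\lambda=\sum\lambda_\ell\xi_\ell$, so that
$\|L\xi^\lambda-\sum\lambda_\ell\tau_\ell\|_\infty\le\frac12$. The continuous
map $\lambda\mapsto(\lambda_\ell+1-\max_{J_\ell}L\xi^\lambda)_\ell$ sends the
cube into itself. By Brouwer's theorem it has a fixed point, which gives
\eqref{peaks}.

For each \emph{label} $(a,v)\in\mathbb Z_3\times\mathbb Z_q$ define heights
\[
w_{a,v}(a',\epsilon)=
\begin{cases}
20,&a'=a,\ v\in\epsilon,\\
-20,&a'=a,\ v\notin\epsilon,\\
0,&a'\ne a.
\end{cases}
\]
By density, there is $\nu_{a,v}\in\mathcal D$ with
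$|L\nu_{a,v}-w_{a,v}(\ell)|\le\frac14$ on each $J_\ell$. The functions $\xi$
and $\nu_{a,v}$ do not depend on $n$.

\medskip\noindent\textbf{Step 3. Cores.}
Put
\[
M_{a,v}=mf_0+\tfrac14(c_n-52b)\,\xi+b\,\nu_{a,v}.
\]
Since $c_n=o(n)$, for large $n$ this function lies between $mf_0/2$ and
$2mf_0$. It has mass $m$, and $\int sM_{a,v}=0$. Let $O_{a,v}$ be the set of
standardized $z\in\mathcal Y^m$ such that
\begin{equation}\label{disc}
\sup_y\Big|\#\{i:z_i\le y\}-\int_{u\le y}M_{a,v}(u)\,du\Big|<C_0 .
\end{equation}
This set is relatively open. We check that it is nonempty for an absolute
constant $C_0$ and all large $n$.

Cut $\mathcal Y$ into $m$ consecutive intervals of $M_{a,v}$-mass one, and let
$z_i$ be their barycentres. The supremum in \eqref{disc} is then at most $1$,
and in (P) the vector $z$ is standardized. In (N) we have $\sum z_i=0$, and
$m-\sum z_i^2$ is the sum of the variances within the intervals. Since
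$f_0\ge\frac12\min(F_0,1-F_0)$, the $i$th interval has length at most
$8/\min(i-1,m-i)$ for $1<i<m$. The two outer intervals carry normal tails,
whose variance is at most $1$. Hence $m-\sum z_i^2=O(1)$. A rescaling by
$1+O(1/m)$ now standardizes $z$. It changes the supremum by $O(1)$, because
$|y|M_{a,v}(y)=O(m)$.

A \emph{core} is a vector of $m$ observations. It \emph{has label} $(a,v)$ if
its standardized version lies in $O_{a,v}$. Let $B_{a,v}$ be the indicator of
this event divided by its null probability, which is positive.

\medskip\noindent\textbf{Step 4. The statistic on four cores.}
Let $(p_1,\ldots,p_4)$ be one of the \emph{patterns}
\[
(-1,-1,1,1),\qquad(-3,-1,1,3),\qquad(-3,-3,3,3).
\]
Suppose that the sample consists of four cores with labels $(a_i,v_i)$ and $5r$
extra points. Suppose also that, for some $\gamma$, the extra points lie in
$\gamma I_5$ and core $i$ has position within $10\eta$ of $p_i\ee$ relative to
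$\gamma$. We claim that, for suitable $\eta$ and $b$ not depending on $q$,
\begin{equation}\label{score}
|T_n-c_n-b(\mathsf s-52)|\le4b,\qquad\text{where }
\mathsf s=\sum_{i=1}^4p_i^2+\max_\ell\sum_{i=1}^4w_{a_i,v_i}(\ell).
\end{equation}

Let $x_i$ be the position of core $i$ relative to the estimator computed from
the whole sample. By Step 1, $x_i=p_i\ee+O(\eta)$, and the standardized extra
points lie in $I_6$. The sum $\sum_js(U_j)$ is zero, or $(-1,0)$ if the divisor
$n-1$ is used. Therefore
\begin{equation}\label{first}
m\delta\sum_ix_i=O(1).
\end{equation}
Put $\Psi_t(f,x)=\int g_t([x]y)f(y)\,dy$. The function $g_t\circ[x]$ has the
same total variation as $g_t$. So \eqref{disc} and integration by parts give
\[
\sum_{j=1}^ng_t(U_j)=\sum_{i=1}^4\Psi_t(M_{a_i,v_i},\delta x_i)+O(1).
\]
For $f=f_0$ or fixed $f\in\mathcal D$, a change of variables shows that
$\Psi_t(f,\cdot)$ has derivatives up to order three that are bounded near $0$,
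uniformly in $t$. Also, $\Psi_t(f_0,0)=0$, and the second derivative of
$\Psi_t(f_0,\cdot)$ at $0$ in direction $\ee$ is $\kappa(t)$. Taylor's formula,
\eqref{first} and $c_n=o(m)$ now yield
\begin{align*}
m\sum_i\Psi_t(f_0,\delta x_i)
  &=b\,\frac{\kappa(t)}{\kappa_0}\sum_ip_i^2+O(b\eta)+O(1)+o(1),\\
\frac{c_n-52b}{4}\sum_i\Psi_t(\xi,\delta x_i)&=(c_n-52b)L\xi(t)+o(1),\\
b\sum_i\Psi_t(\nu_{a_i,v_i},\delta x_i)&=b\sum_iL\nu_{a_i,v_i}(t)+o(1).
\end{align*}
Thus, for $t\in J_\ell$,
\[
\Big|\sum_jg_t(U_j)-(c_n-52b)L\xi(t)
-b\sum_i\big(p_i^2+w_{a_i,v_i}(\ell)\big)\Big|\le b+O(b\eta)+O(1)+o(1).
\]
Fix $\eta$ so small, and then $b$ so large, that each $O$-term is at most $b$.
By \eqref{peaks}, the absolute value of $\sum_jg_t(U_j)$ off the $J_\ell$, and
its negative part everywhere, are at most $c_n/2$ plus a constant not depending
on $n$. As $c_n\to\infty$, they do not affect the supremum. Since
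$\max_{J_\ell}L\xi=1$, we obtain \eqref{score}. In particular, the sample is
accepted if $\mathsf s\le44$ and rejected if $\mathsf s\ge60$.

\medskip\noindent\textbf{Step 5. Half-samples.}
For a bounded Borel function $F$ on $\mathcal Y^k$ write
$F[P]=\int F\,dP^{\otimes k}$. From now on, products and squares of such
functions are tensor products, so that $(FF')[P]=F[P]F'[P]$. Functions on
$\mathcal Y^n$ are always symmetrized, which does not change $F[P]$.

A \emph{block} is a core together with $r$ extra points. It is
\emph{$k$-bounded} if these points lie in $\hat\gamma I_k$, where $\hat\gamma$
is the MLE of the core. A \emph{half} consists of a lower and an upper block.
Its \emph{gap} is the position of the upper core relative to the MLE of the
lower core. Define the following sets of halves:
\begin{align*}
\mathcal H&=\{|\text{gap}-2\ee|<6\eta,\ \text{both blocks are $4$-bounded}\},\\
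\mathcal G&=\{|\text{gap}-6\ee|<\eta,\ \text{both blocks are $1$-bounded}\},\\
\mathcal N_\gamma&=\{\text{the position of the half relative to $\gamma$ has
norm less than }\eta\}.
\end{align*}
Since $\delta\sqrt m$ is constant, the central limit theorem gives
$\Pp_0(\mathcal H),\Pp_0(\mathcal G)\ge p_*$ for large $n$, where $p_*>0$ does
not depend on $q$. Define functions of a half by
\begin{align*}
H_a^{v,v'}(\gamma)&=\frac{\I(\mathcal N_\gamma\cap\mathcal H)}
 {\Pp_0(\mathcal H)}\,B_{a,v}(\text{lower core})\,
 B_{a+1,v'}(\text{upper core}),\\
G_a(\gamma)&=\frac{\I(\mathcal N_\gamma\cap\mathcal G)}{\Pp_0(\mathcal G)}\,
 \frac{2}{q(q-1)}\sum_{\chi(v-v')=-1}B_{a-1,v}(\text{lower core})\,
 B_{a-1,v'}(\text{upper core}).
\end{align*}
A dot in place of $v$ or $v'$ denotes the average over that index, and
$H_a=H_a^{\cdot,\cdot}$. Let $E_k(\gamma)$ be the indicator that $r$ further
points lie in $\gamma I_k$; it equals $1$ if $r=0$. Two halves and these $r$
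points make up a sample of size $n$.

Under a null law, the two standardized cores are independent of each other, of
the MLEs of the cores, and of the extra points. These MLEs and extra points
determine the events $\mathcal H$, $\mathcal G$ and $\mathcal N_\gamma$.
Moreover, $\mathcal H$ and $\mathcal G$ are $\Gamma$-invariant. By the theorem
of \citet{Ba55}, they are independent of the MLE of the half. Hence
\begin{equation}\label{null}
H_a^{v,v'}(\gamma)[P]=G_a(\gamma)[P]=\Pp_P(\mathcal N_\gamma)
\qquad\text{for every null }P.
\end{equation}
Step 1 also locates the lower and upper cores. Relative to $\gamma$, their
positions are
\begin{equation}\label{where}
\begin{aligned}
&\text{within }4\eta+o(1)\text{ of }-\ee\text{ and }\ee
   &&\text{on }\mathcal N_\gamma\cap\mathcal H,\\
&\text{within }\tfrac32\eta+o(1)\text{ of }-3\ee\text{ and }3\ee
   &&\text{on }\mathcal N_\gamma\cap\mathcal G.
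\end{aligned}
\end{equation}

Let $\Lambda=\{x\in\eta\mathbb Z^d:|x|\le3\eta\}$, a set of at most $49$
points. For $x,x'\in\Lambda$ write $\gamma^-=\gamma\pos{x-2\ee}$ and
$\gamma^+=\gamma\pos{x'+2\ee}$. Suppressing $\gamma,x,x'$ in the notation, put
\begin{align*}
Z_a^{\pm}&=\frac1{q^2}\sum_{\chi(v-v')=\mp1}
   H_{a-1}^{v,\cdot}(\gamma^-)\,H_{a+1}^{\cdot,v'}(\gamma^+),\\
V_a&=\frac1q\sum_v\Big(H_{a-1}^{v,\cdot}(\gamma^-)^2
   +H_{a+1}^{\cdot,v}(\gamma^+)^2\Big),\qquad
\bar V_a=H_{a-1}(\gamma^-)^2+H_{a+1}(\gamma^+)^2 .
\end{align*}
The four cores in $Z_a^\pm$ have colours $a-1,a,a+1,a-1$, since $a+2=a-1$ in
$\mathbb Z_3$.

By \eqref{where}, Step 4 applies wherever one of the following functions is
nonzero. (For $V_a$, the reference element in Step 4 is $\gamma^-$ or
$\gamma^+$.)
\begin{equation}\label{table}
\begin{array}{lccl}
\text{function}&\sum p_i^2&\max_\ell\sum_iw_{a_i,v_i}(\ell)&\text{decision}\\
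\hline
H_a(\gamma)^2E_3(\gamma),\ \ V_aE_2(\gamma)&4&\le40&\text{accept}\\
G_a(\gamma)^2E_3(\gamma)&36&\le0&\text{accept}\\
Z_a^+E_2(\gamma)&20&\le20&\text{accept}\\
Z_a^-E_2(\gamma)&20&=40&\text{reject}
\end{array}
\end{equation}
In the first row, at most two cores have any given colour. If
$\chi(v-v')=-1$, no edge contains both $v$ and $v'$, so
$w_{a-1,v}+w_{a-1,v'}\le0$. This gives the second and third rows. In the last
row the maximum is attained at $\ell=(a-1,\{v,v'\})$.

\medskip\noindent\textbf{Step 6. Regrouping.}
With $K=6/p_*$, which does not depend on $q$, we claim that pointwise
\begin{equation}\label{cover}
2H_a(\gamma)G_a(\gamma)E_3(\gamma)\le K\sum_{x,x'\in\Lambda}Z_a^+E_2(\gamma).
\end{equation}
Consider a point at which the left side, before symmetrization, is nonzero.
Number the blocks of $G_a$ as $1,4$ and those of $H_a$ as $2,3$, from lower to
upper. Exchange the $r$ points of $E_3(\gamma)$ with the extra points of
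block~$1$, and regroup the blocks into the halves $(1,2)$ and $(3,4)$. This is
one fixed permutation of the coordinates.

For large $n$, all four blocks are now $4$-bounded, and the $r$ remaining
points lie in $\gamma I_2$. By \eqref{where}, both new gaps are within
$\frac{11}2\eta+o(1)<6\eta$ of $2\ee$. So both new halves belong to
$\mathcal H$. Their positions relative to $\gamma$ are within
$\frac{11}4\eta+o(1)<3\eta$ of $-2\ee$ and $2\ee$. They therefore lie in
$\mathcal N_{\gamma^-}$ and $\mathcal N_{\gamma^+}$ for some $x,x'\in\Lambda$.

For this pair $x,x'$, the two sides of \eqref{cover} contain the same sum of
products of the functions $B$. Its coefficients satisfy
\[
\frac{4}{q(q-1)\Pp_0(\mathcal H)\Pp_0(\mathcal G)}
\le\frac{K}{q^2\,\Pp_0(\mathcal H)^2}.
\]
This proves \eqref{cover}.

\medskip\noindent\textbf{Step 7. The improvement.}
Define
\[
k_\gamma=\sum_a\big(H_a(\gamma)-G_a(\gamma)\big)^2E_3(\gamma)
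+K\sum_a\sum_{x,x'\in\Lambda}
\Big(Z_a^+-Z_a^-+\frac{V_a-\bar V_a}{2\sqrt q}\Big)E_2(\gamma).
\]
For every distribution $P$ we have $k_\gamma[P]\ge0$. This is clear for the
first sum. For the second, apply \eqref{mix} with
$u_v=H_{a-1}^{v,\cdot}(\gamma^-)[P]$ and
$u'_{v}=H_{a+1}^{\cdot,v}(\gamma^+)[P]$. For null $P$ these vectors are
constant, and \eqref{null} gives $k_\gamma[P]=0$.

Let $d\gamma$ be left Haar measure on $\Gamma$, and put
\[
h_0=\int k_\gamma\,d\gamma,\qquad
W=\sum_a\int H_a(\gamma)^2E_3(\gamma)\,d\gamma .
\]
Each term of these integrands is a fixed bounded function evaluated at
$\gamma^{-1}y$. It vanishes unless $\gamma^{-1}\hat\gamma(y)$ lies in a fixed
compact set, where $\hat\gamma(y)$ is the MLE of the sample. So the integrals
converge absolutely and define bounded $\Gamma$-invariant functions. By
Fubini's theorem, $h_0[P]\ge0$ for every $P$, with equality under
$\mathscr H_0$.

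It remains to check the signs. For large $n$ we have
$E_2(\gamma)\le E_3(\gamma^\pm)$. The right translations
$\gamma\mapsto\gamma^\pm$ multiply Haar measure by $1+o(1)$. Hence
\[
\frac{K}{2\sqrt q}\sum_a\sum_{x,x'}\int\bar V_aE_2(\gamma)\,d\gamma
\le\frac{2\cdot49^2K}{\sqrt q}\,W\le\frac W2,
\]
once we fix $q\ge(4\cdot49^2K)^2$.

On the acceptance region, the terms $Z_a^-E_2$ vanish by \eqref{table}. The
terms $-2H_aG_aE_3$ are compensated by \eqref{cover}, and the terms with
$\bar V_a$ use up at most half of $W$. On the rejection region, every term of
$k_\gamma$ with a positive sign vanishes by \eqref{table}. Therefore
\begin{equation}\label{surplus}
h_0\ge W/2\ \text{ on }\{T_n\le c_n\},\qquad
h_0\le0=W\ \text{ on }\{T_n>c_n\}.
\end{equation}

\medskip\noindent\textbf{Step 8. Strict inequality.}
The function $H_0(\mathrm{id})$ takes finitely many values and is positive on
an open set, which is nonempty by \eqref{null}. So it is at least some
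$\varepsilon>0$ on a bounded open box $R=\prod_iR_i$. Let $\E_R$ denote
expectation under the uniform law on $R$. Let $S'=\sum s(y_i)$, summed over the
half, and let $A_1,A_2,\ldots$ list the boxes with rational vertices. Put
\[
F_j=\varepsilon\,\I(R)\big(\I(A_j)-\E_R[\I(A_j)\mid S']\big),\qquad
h_1=\sum_{j\ge1}2^{-j-1}\int(F_j\circ\gamma^{-1})^2E_3(\gamma)\,d\gamma,
\]
where the product defining $F_j$ is the ordinary one and the conditional
expectations take values in $[0,1]$. Then $|F_j|\le H_0(\mathrm{id})$, so
$|h_1|\le W/2$. By \eqref{surplus}, the invariant function $h=h_0+h_1$
satisfies \eqref{sign}. Clearly $h_1[P]\ge0$ for all $P$. Under
$\mathscr H_0$, the joint density at $\gamma y$ is a function of $S'(y)$, so
$h_1[P]=0$.

Now let $P$ have a positive, continuously differentiable density $p$, and
suppose that $h_1[P]=0$. Then $(F_j\circ\gamma^{-1})[P]=0$ for all $j$ and
almost all $\gamma$, and by continuity for all $\gamma$. Thus
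$\prod_ip(\gamma y_i)$ agrees almost everywhere on $R$ with its conditional
expectation given $S'$. The derivative of $S'$ has full rank on $R$. Hence, at
each point of $R$, the gradient of $\sum_i\log p(\gamma y_i)$ is a linear
combination of the gradients of the components of $S'$.

This means that the points $(y_i,(\log p)'(\gamma y_i))$ lie on one line, which
is horizontal in (P). Fix all coordinates but $y_1$, with $y_2\ne y_3$, and let
$y_1$ vary. We find that $(\log p)'$ is affine on $\gamma R_1$, and constant
there in (P). These open intervals cover $\mathcal Y$, so the same holds on all
of $\mathcal Y$. Thus $P$ is in $\mathscr H_0$. This proves (iii), shows that
$h\neq0$, and completes the proof.
\end{proof}

\begin{cor}\label{examples}
Fix a significance level in $(0,1)$. For all sufficiently large $n$, the tests
based on $KS_n$ and $\DS_2^*$ for the Pareto distribution, and the Lilliefors
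tests for exponentiality and normality, are inadmissible. Each is improved by a
test satisfying (i)--(iii).
\end{cor}

\begin{proof}
For $g_t(y)=\I(y\le t)-F_0(t)$, conditions (A1) and (A2) are clear. In (A3),
the function $y\mapsto\mu([y,\infty))$ is almost everywhere constant, so
$\mu=0$. Further, $\kappa(t)=t(2-t)e^{-t}$ in (P) and
$\kappa(t)=\frac14(3t-t^3)f_0(t)$ in (N).

For $\DS_2^*$, write $x=e^y$ and $u(x)=\int_1^xe^{-tz}dz$, so that
$g_t(y)=2u(x)/x-u'(x)$. Since $u$ is concave and $0\le u\le x$, the function
$u(x)/x$ is unimodal with values in $[0,1]$. So $|g_t|\le2$, and $g_t$ has
total variation at most $5$. Also
$\int g_tf_0=-\int_1^\infty(u(x)/x^2)'dx=0$, which gives (A1). Condition (A2)
follows by dominated convergence. In (A3), the function
$f(x)=\int_1^x\int e^{-tz}\mu(dt)\,dz$ satisfies $f'=2f/x$ and $f(1)=0$. Hence
$f=0$, and $\mu=0$ by uniqueness of Laplace transforms. Finally,
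$g_0(y)=1-2e^{-y}$ gives $\kappa(0)=-\frac12$.

In all cases, integration by parts shows that $T_n/\sqrt n$ is a continuous
functional of the empirical process with estimated parameters. Under
$\mathscr H_0$ it therefore converges in law to the supremum of the absolute
value of a nonzero Gaussian process (\citet[Section 19.4]{vdV98}). This limit
is almost surely positive and finite. The critical values thus have exact order
$\sqrt n$, and Theorem~\ref{main} applies.
\end{proof}

The conclusion persists when the Pareto scale parameter is also unknown.

\begin{cor}
Suppose that the scale is estimated by $X_{(1)}$, and that $KS_{n-1}$ or
$\DS_2^*$ is applied to the ratios $X_{(i)}/X_{(1)}$, $2\le i\le n$. At any
fixed level, the resulting test for the two-parameter Pareto family is
inadmissible for all large $n$.
\end{cor}

\begin{proof}
Under any continuous law, given $X_{(1)}$, the ratios are the order statistics
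of an iid sample. Under the null hypothesis this sample has law $P(\alpha)$.
Apply the symmetric test $\psi_{n-1}$ of Corollary~\ref{examples} to the
logarithms of the ratios, and integrate over $X_{(1)}$. The size is unchanged
and the power does not decrease. By (iii), it increases strictly for lognormal
data, for example.
\end{proof}

\section{Conclusion and Open problems}\label{concl}
Once parameters are estimated, supremum and quadratic statistics differ in a
way that does not depend on a choice of alternatives. For every large $n$, the
Lilliefors tests and the standardized supremum Stein--Laplace test can be
improved against all distributions simultaneously. The quadratic tests of
Theorem~\ref{adm} cannot be so improved for any $n\ge3$. In particular, the
conditional convexity of \citet{MT67} does not guarantee admissibility in this
nonparametric setting, even for classical tests.

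The improving test is not intended for practical use. It is randomized, the
sample size required by the proof is extremely large, and the proof gives no
useful lower bound on the gain in power. It would be of interest to find the
smallest $n$ for which the Lilliefors test is inadmissible, and the largest
gain that is possible without a loss elsewhere.

Some statistics are covered by neither theorem. They include the
Cram\'er--von Mises statistic in both models, the Anderson--Darling statistic
for normality, $\DS_3$ without the added term, and $\DS_2$ computed from
untransformed data. Their admissibility remains open.

Finally, Step 7 uses the group structure to balance the compensating terms
across all parameter values. Whether supremum tests are also inadmissible for
families without a transitive group, such as the gamma family with unknown
shape, is a natural next question.

\end{document}
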